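# Exact Worst-Case Bias of Ensemble-Calibrated Soft Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Soft Q-Learning (UQL) chooses the inverse temperature of a soft update so that the average soft value of an ensemble equals the maximum of the ensemble mean. That maximum is itself biased, so the inverse temperature is then multiplied by a hand-tuned constant $\kappa$. We ask how biased the resulting target can be, and which $\kappa$ is best when the environment is unknown. For Gaussian estimation errors, with arbitrary action values and arbitrary correlations between actions, we find the exact range of the bias to leading order as the number of actions grows. There is a unique minimax $\kappa$. It is about $0.59$ for five independent members, and $1-(1+o(1))\sqrt{2/K}$ for a large number $K$ of them. For large $K$, no monotone correction of the temperature improves the leading worst-case error, which is twice the optimum. A one-term change to the calibration equation attains the optimum for every $K$. Finally, we show that the calibrated policy at an unfamiliar state has a sharp entropy threshold between four and five members.

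## 1 Introduction

Temporal-Difference methods improve a value estimate by regressing it on targets built from the estimate itself. In Q-Learning the target contains a maximum over actions, which turns estimation noise into overestimation (Thrun & Schwartz, 1993). Soft Q-Learning replaces the maximum with a smaller, temperature-dependent quantity. Fox et al. (2016) showed that some temperature makes the soft target unbiased, and Fox (2019) studied this temperature for two actions.

Liang et al. (2021) proposed UQL, which estimates the temperature from an ensemble. They noted that a finite ensemble leaves a positive bias, and compensated with a factor $\kappa$ on the inverse temperature. Their main Atari results use five members and $\kappa\in\{1,0.5\}$. They remark that the right $\kappa$ may depend on the environment, and leave a better correction to future work. Their later method, MeanQ, uses the maximum of the ensemble mean with no correction (Liang et al., 2022).

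No estimator of the larger of two Gaussian means is exactly unbiased (Blumenthal & Cohen, 1968), so the question is how much bias remains. Analyses of softmax and Maxmin targets typically take equal action values and independent errors (Song et al., 2019; Lan et al., 2020). Nguyen et al. (2024) give instance-dependent bounds for a different estimator, and Viakhirev et al. (2026) give sharp bounds for the hard maximum. The closest work in technique is by Chu & Raginsky (2025, 2026), who bound soft maxima of centered Gaussian processes at a given temperature by information quantities. UQL requires comparing two temperatures, one of them defined implicitly by the data, under an arbitrary mean vector.

This paper makes the following contributions:

- We determine the worst-case overestimation and underestimation of UQL, with sharp constants, for every $\kappa\in(0,1]$ and every ensemble size.
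- We derive the minimax $\kappa$, and show that every monotone temperature correction loses a factor of two for large ensembles of independent members.
- We give a convergent calibration rule that attains the optimal constant.
- We find when the calibrated policy keeps a positive fraction of its entropy at an unfamiliar state.

## 2 Preliminaries

Fix a next state with $A\ge2$ actions, action values $\mu\in\mathbb R^A$, and optimal value $v^*=\max_a\mu_a$. The ensemble members are
$$Q^{(i)}=\mu+Z^{(i)},\qquad i=1,\dots,K,\quad K\ge2 .$$
The errors are centered and jointly Gaussian, with $\mathrm{Cov}(Z^{(i)})=\Sigma$ and $\mathrm{Cov}(Z^{(i)},Z^{(j)})=c\,\Sigma$ for $i\ne j$. Here $c\in[0,1)$, and $c=0$ gives independent members. The matrix $\Sigma$ is any positive semidefinite matrix with $\Sigma_{aa}\le\sigma^2$. A *worst case* is a supremum over all such $(\mu,\Sigma)$. Limits in $A$ keep $K$ and $c$ fixed.

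Write
$$\eta=\sqrt{c+(1-c)/K},\qquad L=\log A,\qquad b=\sigma\sqrt{2L}.$$
The ensemble mean $\bar Q$ is distributed as $\mu+\eta Z$, where $Z\sim\mathcal N(0,\Sigma)$. The unit $b$ is the leading-order worst-case bias of the Q-Learning target.

With the uniform prior $\pi_0$, the mellowmax (Asadi & Littman, 2017) at temperature $w=1/\beta$ is
$$\mathrm{mm}_w(q)=w\log\Big(\frac1A\sum_a e^{q_a/w}\Big).$$
It extends continuously to the maximum at $w=0$ and to the average at $w=\infty$. Let
$$\hat F(w)=\frac1K\sum_i \mathrm{mm}_w(Q^{(i)}),\qquad \hat M=\max_a\bar Q_a .$$
Since $\hat F(0)\ge\hat M\ge\hat F(\infty)$, the equation $\hat F(w)=\hat M$ has a smallest root $\hat w\in[0,\infty]$. UQL gives member $i$ the next-state value $\mathrm{mm}_{\hat w/\kappa}(Q^{(i)})$. We study the average of these values,
$$V_\kappa=\hat F(\hat w/\kappa).$$
By exchangeability, each member's value has the same bias as $V_\kappa$. The choice $\kappa=1$ gives $V_1=\hat M$, the MeanQ target.

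## 3 Why the Correction Is a Trade-off

If all actions are tied, $V_1$ overestimates by $\eta\,\mathbb E\max_aZ_a$, and lowering $\kappa$ helps. Now take one good action and many noisy decoys whose values are lower by an amount between $\eta b$ and $b$. Each member prefers some decoy, but the ensemble mean does not. The members disagree, so $\hat w>0$, although $V_1$ is already accurate. Every $\kappa<1$ then underestimates.

These one-step errors determine the long-run error when the noise is redrawn at every backup. Suppose the bias of $V_\kappa$ always lies in $[-e_-,e_+]$, and iterate the expected backup with discount $\gamma$. By monotonicity of the Bellman operator, the limiting error in $Q$ lies in $\frac{\gamma}{1-\gamma}[-e_-,e_+]$. A one-state MDP with rewards $\mu$ multiplies the bias at $(\mu,\Sigma)$ by exactly $\frac{\gamma}{1-\gamma}$.

## 4 Worst-Case Value Estimation

### 4.1 Relationship between Optimism and Information

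We measure values in units of $b$ and temperatures in units of $b/L$:
$$\hat f(u)=\frac{\hat F(ub/L)-v^*}{b},\qquad \hat m=\frac{\hat M-v^*}{b},\qquad \hat u=\frac{\hat wL}{b}.$$
Let $f=\mathbb E\hat f$ and $m=\mathbb E\hat m$. Jensen's inequality gives $m\ge0$.

A *selection rule* draws an action $a\sim\pi(\cdot|Z)$. Its *optimism*, *regret* and *cost* are
$$x=\frac{\mathbb EZ_a}{b},\qquad R=\frac{v^*-\mathbb E\mu_a}{b}\ge0,\qquad k=\frac{\mathbb E\,\mathrm{KL}(\pi(\cdot|Z)\,\|\,\pi_0)}{L}.$$
By the Gibbs variational principle, for finite $u\ge0$,
$$f(u)=\max_\pi\,(x-R-uk),\qquad m=\max_\pi\,(\eta x-R).\tag{1}$$

For $x\in[0,1]$ and $u\ge0$, define
$$g_x(u)=\max_{0\le y\le x}\big\{y-u(1-x^2+y^2)\big\}=x-u+\frac{(2ux-1)_+^2}{4u},\tag{2}$$
where the fraction is zero at $u=0$. This function is strictly decreasing and 1-Lipschitz in $u$. It is the limiting soft value contributed by $A^{x^2}$ tied actions with independent errors, as in the random energy model of Derrida (1981). The next lemma shows that it also controls every other mean and covariance.

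**Lemma 4.1.** *If a selection rule has optimism $x\ge0$, regret $R$ and cost $k$, then $x^2\le k\le1$, and*
$$f(u)\ge g_x(ku)-R\qquad\text{for every finite }u\ge0 .$$

*Proof.* See Appendix A.1. ∎

The proof applies the rule to a noisy copy of $Z$. Its optimism then shrinks linearly, its information about $Z$ shrinks at least quadratically, and its regret is unchanged.

### 4.2 The Range of the Bias

Let $u_x$ be the root of $g_x(u)=\eta x$. Explicitly,
$$u_x=\begin{cases}(1-\eta)x,&2(1-\eta)x^2\le1,\\[2pt] \Big(2\eta x+2\sqrt{1-(1-\eta^2)x^2}\Big)^{-1},&\text{otherwise.}\end{cases}$$
Define two nonnegative constants, which depend only on $\kappa$ and $\eta$:
$$B_-(\kappa)=\max_{0\le x\le1}\Big\{\eta x-g_x\big((1-\eta)x/\kappa\big)\Big\},$$
$$B_+(\kappa)=\max_{0\le x,y\le1}\Big\{\min\big(y-u_xy^2,\ \eta x\big)-(\kappa^{-1}-1)\,u_xy^2\Big\}.$$

**Theorem 4.2.** *Let $\kappa\in(0,1]$. For every $A$, $\mu$ and $\Sigma$ there is a deterministic $B\in[-B_-(\kappa),B_+(\kappa)]$ with*
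$$\big\|V_\kappa-v^*-bB\big\|_{L^2}\le(1+2/\kappa)\,\sigma\eta .$$
*Both endpoints are sharp:*
$$\lim_{A\to\infty}\sup_{\mu,\Sigma}\frac{\mathbb EV_\kappa-v^*}{b}=B_+(\kappa),\qquad \lim_{A\to\infty}\inf_{\mu,\Sigma}\frac{\mathbb EV_\kappa-v^*}{b}=-B_-(\kappa).$$

*Proof.* See Appendices A.2 and A.3. ∎

The lower endpoint is attained by decoys as in Section 3. The upper endpoint is attained at a tie with two groups of actions. A small group with independent errors inflates $\hat M$ and fixes the temperature. A large group with clustered errors has a soft value that falls slowly when the temperature is raised.

### 4.3 Choosing the Correction Constant

By Theorem 4.2, the worst case of $\mathbb E|V_\kappa-v^*|/b$ converges to $\max\{B_+(\kappa),B_-(\kappa)\}$. We minimize this quantity, and also consider corrections more general than a constant factor.

**Theorem 4.3.**

*(a) The function $\max\{B_+,B_-\}$ has a unique minimizer $\kappa^*$ on $(0,1]$. It lies in $(0,1)$ and is the solution of $B_+(\kappa)=B_-(\kappa)$. As $\eta\to0$,*
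$$\kappa^*=1-(\sqrt2+o(1))\,\eta .$$

*(b) Let $\eta\le1/576$. Let $\psi:[0,\infty]\to[0,\infty]$ be any nondecreasing map, which may depend on $A,K,c,\sigma$. Then*
$$\liminf_{A\to\infty}\ \sup_{\mu,\Sigma}\frac{\mathbb E\,|\hat F(\psi(\hat w))-v^*|}{b}\ \ge\ \eta\,(1-7\sqrt\eta).$$

*Proof.* See Appendix A.4. ∎

The uncorrected target has $B_+(1)=\eta$ and $B_-(1)=0$. Part (b) therefore says that, as $\eta\to0$, a monotone temperature correction removes a vanishing fraction of the worst-case error.

## 5 Correcting the Calibration Equation

### 5.1 An Optimal Soft Update

The temperature does not reveal how much value a further increase in temperature will remove. We can avoid this difficulty by specifying the reduction in value directly. Let
$$\hat J=\hat F(0)-\hat M,\qquad \lambda=\frac{\eta}{2(1-\eta)} .$$
Here $\hat J\ge0$ is the observed Jensen gap. For independent members, $\lambda=1/(2\sqrt K-2)$.

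**Algorithm 1: Soft update with a corrected calibration equation**

1. At the next state, compute $\hat M$ and $\hat J$.
2. Find the smallest root $\tilde w$ of $\hat F(w)=\hat M-\lambda\hat J$. If there is none, set $\tilde w=\infty$.
3. Update member $i$ toward $r+\gamma\,\mathrm{mm}_{\tilde w}(Q^{(i)})$.

The subtracted term is half of a generalized jackknife correction (Schucany et al., 1971). The rule needs neither $\sigma$ nor $\Sigma$, and it reduces to the hard maximum when all members share a greedy action.

**Theorem 5.1.** *For every $A$, $\mu$ and $\Sigma$, the average value $\tilde V=\hat F(\tilde w)$ satisfies*
$$\mathbb E|\tilde V-v^*|\le\lambda\,\mathbb E\hat J+\frac{2\sigma\eta}{1-\eta},\qquad \lambda\,\mathbb E\hat J\le\frac\eta2\,\mathbb E\max_aZ_a\le\frac{\eta b}2 .$$
*Conversely, every sequence of estimators $V$ computed from the ensemble satisfies*
$$\liminf_{A\to\infty}\sup_{\mu,\Sigma}\frac{\mathbb E|V-v^*|}{b}\ge\frac\eta2 .$$

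*Proof.* See Appendix B.1. ∎

The converse is the classical argument for detecting a single elevated coordinate (see Ingster & Suslina, 2003).

### 5.2 Learning in Finite MDPs

The change preserves the convergence guarantee of UQL.

**Proposition 5.2.** *Consider a finite MDP with bounded rewards and $\gamma<1$. Suppose all members use the same learning rates $\alpha_t(s,a)\in[0,1]$, determined by the past, with $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$. Under Algorithm 1 with fresh transition samples, every member converges to $Q^*$ with probability one.*

*Proof.* See Appendix B.2. ∎

## 6 Policy Entropy at Unfamiliar States

UQL is meant to make the soft-greedy policies $\pi^{(i)}(a)\propto\exp(Q^{(i)}_a/\hat w)$ diffuse at states about which the ensemble knows nothing. We model such a state by $\mu=0$ and a covariance that is invariant under a transitive group of permutations of the actions. Let $\hat H$ be the average entropy of these policies, with $\kappa=1$.

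**Theorem 6.1.** *Along any sequence of such states with $\mathbb E\max_aZ_a/\sigma\to\infty$,*
$$\hat H/\log A\ge1-4\eta^2-o_P(1).$$
*If $\Sigma=\sigma^2I$, then $\hat H/\log A\to(1-4\eta^2)_+$ in probability.*

*Proof.* See Appendix C. ∎

Five independent members therefore always retain asymptotically at least a fifth of the maximal entropy, while four or fewer can retain a vanishing fraction. If the correlation between members is at least $1/4$, no ensemble size guarantees a positive fraction.

## 7 Numerical Values

The table gives rounded evaluations of the limiting formulas for independent members. Errors are worst-case mean absolute errors in units of $b$, so Q-Learning has error $1$.

| $K$ | $\kappa^*$ | UQL, $\kappa=1$ | UQL, $\kappa=\kappa^*$ | Algorithm 1 (optimal) |
|---|---|---|---|---|
| 2 | 0.39 | 0.71 | 0.40 | 0.35 |
| 5 | 0.59 | 0.45 | 0.30 | 0.22 |
| 10 | 0.67 | 0.32 | 0.24 | 0.16 |
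| 100 | 0.87 | 0.100 | 0.095 | 0.050 |

For $K=5$ and $\kappa=0.5$, the setting of Liang et al. (2021), the range of the bias is about $[-0.40,\,0.27]$. The usual test case, with tied actions and independent errors, gives $g_1(u_1/\kappa)\approx0.22$ and attains neither endpoint.

## 8 Discussion and Future Work

The correction constant has a best environment-independent value. It recovers much of the possible improvement for small ensembles, and almost none of it for large ensembles of independent members. Correcting the calibration equation is optimal at every size.

The bias results concern Gaussian errors in a single target. The upper bounds hold for every $A$, but sharpness is asymptotic and the relative remainder decays only as $1/\sqrt{\log A}$. This remainder is not small for Atari action sets, so the proximity of $0.59$ to the empirical choice $0.5$ is only suggestive. Algorithm 1 needs the correlation between members in order to be optimal, and we have not tested it experimentally. It remains open to find the exact worst case for small action sets, and for errors that persist across backups.

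## Appendix A: Bias of Unbiased Soft Q-Learning

We first prove Lemma 4.1. We then replace the random temperature by a deterministic one and apply the lemma to three selection rules. Finally, we construct two families of states that attain the bounds, and reuse them for Theorem 4.3.

Two standard properties are used throughout. First, $\mathrm{mm}_w(q)$ is convex and nonincreasing in $w$. Its derivative in $w$ is minus the divergence of the soft-greedy policy from $\pi_0$, and its gradient in $q$ is that policy.

Second, for every fixed $w\in[0,\infty]$,
$$\mathrm{Var}\,\hat F(w)\le\sigma^2\eta^2,\qquad \mathrm{Var}\,\hat M\le\sigma^2\eta^2.\tag{3}$$
Indeed, the Gaussian Poincaré inequality states that $\mathrm{Var}\,\Phi(X)\le\mathbb E[\nabla\Phi^\top\mathrm{Cov}(X)\nabla\Phi]$. Probability vectors $p,p'$ satisfy $p^\top\Sigma p'\le\sigma^2$. Hence $\mathrm{Var}\,\hat F(w)\le\sigma^2(K+cK(K-1))/K^2=\sigma^2\eta^2$. The same bound holds for $\mathrm{mm}_w(\bar Q)$, and the endpoint temperatures follow by taking limits.

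### A.1 Proof of Lemma 4.1

We use the following consequence of the logarithmic Sobolev inequality (Gross, 1975; Bakry et al., 2014, Chapter 5).

**Entropy decay.** *Let $Z,Z'$ be independent copies of a centered Gaussian vector, and let $\rho\in[0,1]$. For bounded measurable $p\ge0$, put*
$$P_\rho p(z)=\mathbb E\,p\big(\rho z+\sqrt{1-\rho^2}Z'\big),\qquad \mathrm{Ent}(p)=\mathbb E[p(Z)\log p(Z)]-\mathbb Ep(Z)\log\mathbb Ep(Z).$$
*Then $\mathrm{Ent}(P_\rho p)\le\rho^2\,\mathrm{Ent}(p)$.*

Singular covariances are covered by writing $Z$ as a linear image of a standard Gaussian vector.

Let $\bar\pi$ be the marginal law of the selected action, and let $I=L^{-1}\sum_a\mathrm{Ent}(\pi(a|\cdot))$. Then $LI$ is the mutual information between $Z$ and $a$, and
$$k=I+L^{-1}\mathrm{KL}(\bar\pi\|\pi_0)\le1 .$$
As in Russo & Zou (2016), the Donsker–Varadhan inequality against the product of the marginals gives $t\,\mathbb EZ_a\le LI+t^2\sigma^2/2$ for all $t>0$. Optimizing over $t$ gives $x^2\le I\le k$.

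Now apply $\pi$ to $Y=\rho Z+\sqrt{1-\rho^2}Z'$. This defines the selection rule $P_\rho\pi$. Its action has marginal $\bar\pi$, so its regret is $R$. Since $\mathbb E[Z|Y]=\rho Y$, its optimism is $\rho x$. By entropy decay, its cost is at most $k-(1-\rho^2)I$. Thus (1) gives
$$f(u)\ge\rho x-R-u\big(k-(1-\rho^2)I\big).\tag{4}$$
Use $I\ge x^2\ge kx^2$ and put $y=\rho x$. Then $f(u)\ge y-R-ku(1-x^2+y^2)$. Maximizing over $y\in[0,x]$ proves the lemma. ∎

### A.2 The Bounds in Theorem 4.2

Let $u\in[0,\infty]$ solve $f(u)=m$, and set $B=f(u/\kappa)$.

**Concentration.** Since $\hat f$ is convex and nonincreasing, $|\hat f'(v/\kappa)|\le|\hat f'(v)|$ for all $v>0$. Integrating between $u$ and $\hat u$ gives
$$|\hat f(\hat u/\kappa)-\hat f(u/\kappa)|\le\kappa^{-1}|\hat f(\hat u)-\hat f(u)|=\kappa^{-1}|\hat m-\hat f(u)|.$$
The variable $\hat m-\hat f(u)$ is centered, so by (3) its $L^2$ norm is at most $2\sigma\eta/b$. Also $\|\hat f(u/\kappa)-B\|_{L^2}\le\sigma\eta/b$. Together these give the stated $L^2$ bound.

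It remains to locate $B$. If $u=\infty$, then $0\le m=f(\infty)\le0$, so $B=0$. Assume that $u$ is finite.

**Lower bound.** Take a rule $(x,R,k)$ that attains $f(u)$, and put $v=ku$. By (1),
$$x-R-v=m\ge\eta x-R .$$
Hence $0\le v\le(1-\eta)x$, and in particular $x\ge0$. Lemma 4.1 gives
$$B\ge g_x(v/\kappa)-R=m-\big[x-v-g_x(v/\kappa)\big].$$
By the last expression in (2), the bracket is nonincreasing in $x$ for fixed $v$. It is therefore at most its value at $x'=v/(1-\eta)\le x$. That value is $\eta x'-g_{x'}((1-\eta)x'/\kappa)\le B_-$. Since $m\ge0$, we obtain $B\ge-B_-$.

**Upper bound.** Take a rule $(x,R',k')$ that attains $m=\eta x-R'$. Then $x\ge0$ and $m\le\eta x$. Lemma 4.1 and $k'\le1$ give
$$\eta x-R'=f(u)\ge g_x(k'u)-R'\ge g_x(u)-R' .$$
Hence $u\ge u_x$.

Next take a rule $(y,R,k)$ that attains $f(u/\kappa)$, so that
$$B=(y-R-uk)-(\kappa^{-1}-1)\,uk .$$
If $y<0$, then $B<0\le B_+$. Otherwise $y^2\le k\le1$, so $uk\ge u_xy^2$. The term $y-R-uk$ is then at most $y-u_xy^2$. By (1), it is also at most $f(u)=m\le\eta x$. Therefore $B\le B_+$. ∎

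### A.3 Sharpness in Theorem 4.2

We use the free energy of the random energy model (Derrida, 1981; Bovier, 2006, Chapter 9), written in our units.

**Random energy model.** *Let $G_1,\dots,G_n$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\log n/L\to x^2\in(0,1]$ as $A\to\infty$. Fix $u>0$ and put $w=ub/L$. Then, in probability,*
$$\frac{\max_jG_j}{b}\to x,\qquad \frac wb\log\sum_je^{G_j/w}\to\max_{0\le y\le x}\{y+u(x^2-y^2)\}.$$

If the actions are split into three blocks, then $\mathrm{mm}_w(q)$ is within $w\log3=o(b)$ of the largest of the terms $w\log(A^{-1}\sum_{a\in\text{block}}e^{q_a/w})$. This gives the limit of $\hat f$ for each state below.

In each case the limit is continuous and strictly decreasing. Since $\hat f$ is monotone, $\hat u$ converges to the root of the limiting equation, and $\hat f(\hat u/\kappa)$ converges to the corresponding value. All these limits are in probability, and every noisy action has variance $\sigma^2$.

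**The tied state $\mathcal T(x,y)$.** Let $0<y\le x\le1$ and $h_y(u)=\max_{0\le z\le y}(z-uz^2)$. Suppose that $h_y(u_x)\le\eta x$. Take $\mu=0$ and three independent blocks:

- $\lfloor A^{x^2}/3\rfloor$ actions with independent errors;
- $n=\lfloor A^{y^2}/3\rfloor$ clusters of $\lfloor A/(3n)\rfloor$ actions each, where a cluster shares one error and different clusters are independent;
- the remaining actions, with no error.

The normalized block terms converge to $g_x(u)$, $h_y(u)$ and $0$. Since $h_y\ge0$,
$$\hat f(u)\to\max\{g_x(u),h_y(u)\},\qquad\hat m\to\eta x,\qquad\hat u\to u_x.\tag{5}$$

**The decoy state $\mathcal D(x,v)$.** Let $0<x\le1$ and $v>0$ satisfy $g_x(v)\ge\eta x$. The blocks are:

- one action with value $0$ and no error;
- $\lfloor A^{x^2}/3\rfloor$ actions with value $-b\,g_x(v)$ and independent errors;
- the remaining actions, with value $-bL$ and no error.

The normalized block terms converge to $-u$, $g_x(u)-g_x(v)$ and $-\infty$. The second is at least the first, because $g_x$ is decreasing and 1-Lipschitz. Thus
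$$\hat f(u)\to g_x(u)-g_x(v),\qquad\hat m\to0,\qquad\hat u\to v.\tag{6}$$

By the $L^2$ bound of Appendix A.2, a limit in probability of $(V_\kappa-v^*)/b$ is also the limit of its mean.

**Lower endpoint.** If $B_-=0$, take $\Sigma=0$. Otherwise let $x>0$ attain $B_-$, and put $v=(1-\eta)x$. Then $g_x(v)\ge x-v=\eta x$. In $\mathcal D(x,v)$ the normalized bias converges to
$$g_x(v/\kappa)-g_x(v)\le g_x(v/\kappa)-\eta x=-B_- .$$

**Upper endpoint.** Taking $x=1$ and small $y>0$ shows that $B_+>0$. Hence any maximizer $(x,y)$ has $x,y>0$.

Let $y_1$ be the least $z\ge0$ with $z-u_xz^2=\eta x$. It exists and is at most $x$, because $h_x(u_x)\ge g_x(u_x)=\eta x$. Replacing $y>y_1$ by $y_1$ does not decrease the objective that defines $B_+$, so we may assume $y\le y_1$.

Then $h_y(u_x)\le\eta x$ and $B_+=y-u_xy^2/\kappa$. In $\mathcal T(x,y)$ the limit of the normalized bias is at least $h_y(u_x/\kappa)\ge B_+$. ∎

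### A.4 Proof of Theorem 4.3

**Part (b).** Express $\psi$ in normalized temperature units. Put $\delta=\sqrt\eta\le1/24$ and $x=\sqrt{1-\delta}$. Since $g_x(u)\le x-u\delta$, we have $u_x\le1/\delta$. For each $A$, choose a state according to the value of $\psi(2/\delta)$.

If $\psi(2/\delta)\le6/\delta$, use $\mathcal T(x,\eta x)$, which is admissible because $h_{\eta x}\le\eta x$. By (5), $\hat u\le2/\delta$ with probability tending to one. On this event,
$$\hat f(\psi(\hat u))\ge\hat f(6/\delta)\ge\eta x-6\eta^2/\delta-o_P(1)\ge\eta(1-7\delta)-o_P(1).$$

If $\psi(2/\delta)>6/\delta$, use $\mathcal D(1,3/\delta)$, which is admissible because $g_1(3/\delta)=\delta/12\ge\eta$. By (6), $\hat u\ge2/\delta$ with probability tending to one. On this event,
$$\hat f(\psi(\hat u))\le\hat f(6/\delta)=-\delta/24+o_P(1)\le-\eta+o_P(1).$$
Either case gives the claimed bound.

**Part (a).** Put $t=(1-\eta)/\kappa$. By (2),
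$$B_-(\kappa)=\max_{0\le x\le1}\Big\{(1-\kappa)tx-\frac{(2tx^2-1)_+^2}{4tx}\Big\}\ge(1-\kappa)\min\{t,\sqrt{t/2}\}.\tag{7}$$
Thus $B_-$ is continuous, vanishes at $\kappa=1$, is positive for $\kappa<1$, and diverges as $\kappa\to0$. For $\kappa<1$ its maximizers have $x>0$, where the defining objective is strictly decreasing in $\kappa$. Hence $B_-$ is strictly decreasing.

Similarly, $B_+$ is continuous and lies in $(0,\eta]$. It is strictly increasing because its maximizers have $u_xy^2>0$. The two functions therefore cross exactly once, and the crossing is the unique minimizer of their maximum.

Now let $\eta\to0$. Part (b) with $\psi(w)=w/\kappa^*$, together with $B_+\le\eta$, gives $B_-(\kappa^*)=(1-o(1))\eta$. Since $t\ge1-\eta$, the inequality in (7) forces $\kappa^*\to1$, and so $t\to1$.

At a maximizer in (7) the objective is nonnegative. Hence $(2tx^2-1)_+^2\le4(1-\kappa^*)t^2\to0$, which gives $x\le1/\sqrt2+o(1)$. Combined with the lower bound in (7), this yields
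$$B_-(\kappa^*)=(1-\kappa^*)\big(1/\sqrt2+o(1)\big).$$
Comparing the two expressions for $B_-(\kappa^*)$ proves the claim. ∎

## Appendix B: The Corrected Calibration Equation

### B.1 Proof of Theorem 5.1

**Upper bound.** Let $j(t)=\mathbb E\max_a(\mu_a+tZ_a)-v^*$. This function is convex and nonnegative, with $j(0)=0$. We have $\mathbb E\hat M-v^*=j(\eta)$ and $\mathbb E\hat J=j(1)-j(\eta)$. Convexity gives $j(\eta)\le\eta j(1)$, which rearranges to
$$0\le j(\eta)\le2\lambda\,\mathbb E\hat J .$$
Therefore $T=\hat M-\lambda\hat J$ satisfies $|\mathbb ET-v^*|\le\lambda\,\mathbb E\hat J$. By (3), its standard deviation is at most $(1+2\lambda)\sigma\eta=\sigma\eta/(1-\eta)$.

Since $\tilde V=\max\{T,\hat F(\infty)\}$,
$$|\tilde V-v^*|\le|T-v^*|+(\hat F(\infty)-v^*)_+ .$$
The last term has mean at most $\sigma\eta$, by (3) and $\mathbb E\hat F(\infty)\le v^*$. This proves the first inequality.

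Subadditivity of the maximum gives $j(1)-j(\eta)\le(1-\eta)\,\mathbb E\max_aZ_a$. Lemma 4.1, applied to the rule that maximizes $Z_a$, gives $\mathbb E\max_aZ_a\le b$. These prove the remaining inequalities.

**Lower bound.** Take $\Sigma=\sigma^2I$ and $\epsilon\in(0,1)$. Under $P_0$, let $\mu=0$. Under $P_1$, let one uniformly chosen action have value $(1-\epsilon)\eta b$, and let all others have value zero.

The residuals $Q^{(i)}-\bar Q$ are independent of $\bar Q$, and their law does not depend on $\mu$. With $G=\bar Q/(\sigma\eta)$ and $t=(1-\epsilon)\sqrt{2L}$, the likelihood ratio is therefore
$$\Lambda=A^{-1}\sum_ae^{tG_a-t^2/2}.$$
Independent centered variables satisfy $\mathbb E|\sum_a X_a|^p\le2\sum_a\mathbb E|X_a|^p$ for $p\in[1,2]$ (von Bahr & Esseen, 1965). Taking $p=1+\epsilon$ gives
$$\mathbb E_0|\Lambda-1|^p\le8A^{(p-1)(p(1-\epsilon)^2-1)}\to0 .$$
The total variation distance between $P_0$ and $P_1$ thus tends to zero. Consequently,
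$$\mathbb E_0|V|+\mathbb E_1|V-(1-\epsilon)\eta b|\ge(1-o(1))(1-\epsilon)\eta b .$$
The worst-case error is at least half of this sum. Let $\epsilon\to0$. ∎

### B.2 Proof of Proposition 5.2

We use Lemma 1 of Singh et al. (2000) in the following form.

**Stochastic approximation.** *Let $\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_tY_t$ coordinatewise on a finite set, with learning rates as in Proposition 5.2. Suppose that $Y_t$ has bounded conditional variance, and that $\|\mathbb E[Y_t\mid\text{past}]\|_\infty\le\gamma\|\Delta_t\|_\infty+e_t$ with $e_t\to0$ almost surely. Then $\Delta_t\to0$ almost surely.*

The tables stay bounded, since the rewards are bounded and mellowmax lies between the smallest and largest entries. At any shared temperature, mellowmax is nonexpansive in the maximum norm. As in Liang et al. (2021), the lemma with $e_t=0$ then gives $Q^{(i)}_t-Q^{(j)}_t\to0$.

It follows that $\hat J_t(s)\le\max_{i,j}\|Q^{(i)}_t-Q^{(j)}_t\|_\infty\to0$ at every state. The average next-state value lies between $\max_a\bar Q_t(s,a)-\lambda\hat J_t(s)$ and $\max_a\bar Q_t(s,a)$. The lemma therefore applies to $\Delta_t=\bar Q_t-Q^*$, with $e_t=\gamma\lambda\max_s\hat J_t(s)$. Hence $\bar Q_t\to Q^*$, and so does every member. ∎

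## Appendix C: Entropy of the Calibrated Policy

We prove Theorem 6.1. The derivative formula for mellowmax gives $1-\hat H/L=-\hat f'(\hat u)$, interpreted as a limit if $\hat u\in\{0,\infty\}$.

**General bound.** We may assume $\eta<1/2$. By transitivity, every soft-greedy rule has a uniform action marginal, as does the greedy rule with uniform tie-breaking. For these rules $k=I$ and $R=0$.

Put $x_0=\mathbb E\max_aZ_a/b$. Apply (4) to the soft-greedy rule at temperature $\rho u$, and then to the greedy rule. For $\rho\in(0,1]$ this gives
$$f(u)\ge\rho f(\rho u),\qquad f(u)\ge\rho x_0-u\rho^2.\tag{8}$$
For independent errors, the differential form of the first inequality appears in Chu & Raginsky (2025, proof of Theorem 5).

Fix $\zeta\in(\eta,1/2)$. The function $f$ decreases strictly from $x_0$ to $0$, so there is a $u^\circ$ with $f(u^\circ)=\zeta x_0$. The second inequality in (8), with $\rho=2\zeta$ and $u=x_0/(4\zeta)$, shows that $u^\circ\ge x_0/(4\zeta)$.

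By (3) and the hypothesis, $\hat m$ and the values of $\hat f$ at deterministic points differ from their means by $o_P(x_0)$. Since $m=\eta x_0$, we have $\hat u\ge u^\circ$ with probability tending to one. On this event, for any fixed $\rho\in(0,1)$, convexity and the first inequality in (8) give
$$-\hat f'(\hat u)\le\frac{\hat f(\rho u^\circ)-\hat f(u^\circ)}{(1-\rho)u^\circ}\le\frac{\zeta x_0/\rho+o_P(x_0)}{u^\circ}\le\frac{4\zeta^2}{\rho}+o_P(1).$$
Letting $\rho\to1$ and $\zeta\to\eta$ proves the bound.

**Independent errors.** The random energy model gives $\hat f\to g_1$, $\hat m\to\eta$ and $\hat u\to u_1$ in probability. The functions $\hat f$ are convex and $g_1$ is continuously differentiable, so $\hat f'(\hat u)\to g_1'(u_1)$.

Finally, $-g_1'(u)=\min\{1,1/(4u^2)\}$. We have $u_1=1-\eta$ for $\eta\ge1/2$, and $u_1=1/(4\eta)$ otherwise. Hence $1-\hat H/L\to\min\{1,4\eta^2\}$. ∎
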